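# Birthday Collisions and Coupon Collecting Set the Limits of Spectral Bias in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel regression is widely held to learn the eigenfunctions of its kernel in the order of their eigenvalues. We ask how far a mode can move forward or backward in this order when the eigenvalues are fixed and the kernel and data are perfectly symmetric. For every spectrum and ridge, we determine up to universal constants the smallest and the largest number of samples that a given mode can require. For any two modes, a single translation invariant kernel makes one as slow as possible and the other as fast as possible. Without ridge and with exponentially decaying eigenvalues, the $\rho$-th mode can require as few as $\sqrt\rho$ samples or as many as $\rho\log\rho$. With eigenvalues $\rho^{-b}$, the spectrum fixes the learning times up to constants exactly when $b<2$. We also exhibit an infinitely wide two-layer network that learns its $\rho$-th mode from about $\rho^{4/5}$ samples, ahead of almost every mode with a larger eigenvalue.

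## Introduction

The order in which a learning machine acquires different functions is a direct expression of its inductive bias. For kernel regression, Canatar, Bordelon and Pehlevan [1], building on [2, 3], gave a simple description of this order. In their replica theory, eigenfunctions with larger eigenvalues are learned sooner (*spectral bias*). Targets that put more power in the leading eigenfunctions therefore generalize better (*task-model alignment*). For common spectra, $P$ samples are predicted to reach roughly the first $P$ modes [1, 4].

The derivation treats the eigenfunctions as Gaussian variables, so that only the eigenvalues survive. It has since been justified under concentration assumptions on the eigenfunctions [6, 7]. Some assumption is needed. If the eigenfunctions are normalized indicators of disjoint sets $A_\rho$, interpolation learns mode $\rho$ when a sample first lands in $A_\rho$, whatever the eigenvalues are.

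That example relies on some inputs being rarer than others. We rule this out by assuming that the kernel and the data share a transitive group of symmetries, as dot product kernels on spheres and translation invariant kernels on tori do. We then ask: **among all such problems with a given spectrum, how early and how late can a given mode be learned?**

We answer this for every spectrum. The earliest time is set by *collisions*, pairs of samples that the rest of the kernel can hardly tell apart. The latest time is set by *gaps*, regions that no sample has visited. Both times are explicit functions of the spectrum, and the replica prediction lies between them. We then show what remains of task-model alignment, and that collisions reverse the order of learning in a wide neural network.

## Results

### Earliest and Latest Learning Times from the Spectrum

Let a compact group act continuously and transitively on a compact metric space, with invariant probability measure $p$. We call a continuous, invariant, positive semidefinite kernel

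$$K(x,x')=\sum_{\rho\ge1}\eta_\rho\,\phi_\rho(x)\phi_\rho(x'),\qquad \eta_1\ge\eta_2\ge\dots\ge 0,$$

*homogeneous*. The $\phi_\rho$ are orthonormal in $L^2(p)$ and need not be complete. We assume that the ridge $\lambda\ge 0$ is positive or that all $\eta_\rho$ are positive, and we study modes with $\eta_\rho>0$.

Draw $x^1,\dots,x^P$ independently from $p$ and put $\mathbf K_{\mu\nu}=K(x^\mu,x^\nu)+\lambda\delta_{\mu\nu}$. Kernel regression returns $f^*(x)=\sum_\mu K(x,x^\mu)(\mathbf K^{-1}\mathbf y)_\mu$. For the target $\phi_\rho$, with label vector $\boldsymbol\phi_\rho$, the learned coefficient of $\phi_\rho$ and its average over datasets are

$$\hat L_\rho=\eta_\rho\,\boldsymbol\phi_\rho^\top\mathbf K^{-1}\boldsymbol\phi_\rho\in[0,1],\qquad L_\rho(P)=\langle\hat L_\rho\rangle. \tag{1}$$

The quantity $L_\rho$ is the *learnability* of [5]. It increases with $P$ and is unaffected by zero-mean label noise. For this target without noise, the mode error of [1] is $E_\rho=\langle(1-\hat L_\rho)^2\rangle$. It lies between $(1-L_\rho)^2$ and $1-L_\rho$, and the generalization error $E_g$ is at least $E_\rho$. We define the *learning time*

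$$P_\rho=\min\{P:\ L_\rho(P)\ge 1/2\}.$$

The replica theory predicts $L_\rho=P\eta_\rho/(\kappa+P\eta_\rho)$, where $\kappa(P)$ and its companion $\gamma(P)$ are defined for real $P>0$ by

$$\kappa=\lambda+\sum_k\frac{\kappa\eta_k}{\kappa+P\eta_k},\qquad \gamma=\sum_k\frac{P\eta_k^2}{(\kappa+P\eta_k)^2}.$$

The predicted learning time is therefore

$$P^0_\rho=\frac{\lambda}{\eta_\rho}+\sum_k\frac{\eta_k}{\eta_k+\eta_\rho}\ \ge\ \frac\rho2. \tag{2}$$

We introduce two further times. The *collision time* $P^-_\rho$ is the solution of $\Theta_\rho(P)=1$, where

$$\Theta_\rho(P)=P^2\int_P^\infty\min\Big(1,\frac{\eta_\rho}{\kappa(n)}\Big)\frac{dn}{n^2}. \tag{3}$$

The *covering time* is

$$P^+_\rho=P^0_\rho+\max_{k\le\rho}\ k\log\min\Big(k,\frac{\eta_k}{\eta_\rho}\Big). \tag{4}$$

The symbols $\lesssim$ and $\asymp$ hide universal constants unless we say otherwise.

**Theorem 1.** *Fix a summable spectrum and a ridge.*

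*(a) Every homogeneous kernel with this spectrum satisfies $P^-_\rho\lesssim P_\rho\lesssim P^+_\rho$ for every $\rho$.*

*(b) For any two modes $\rho\ne\rho'$, there is a translation invariant kernel on $\{\pm1\}^{\mathbb N}$ with exactly this spectrum for which $P_\rho\asymp P^+_\rho$ and $P_{\rho'}\asymp P^-_{\rho'}$.*

Behind part (a) are bounds that hold at each sample size.

**Theorem 2.** *For $P\ge2$, with suprema over all homogeneous kernels with the given spectrum,*

$$\frac{\Theta_\rho(P)}{400+\Theta_\rho(P)}\ \le\ \sup L_\rho(P)\ \le\ \min\big(1,\,64\,\Theta_\rho(P)\big),\qquad\quad \sup\big(1-L_\rho(P)\big)\lesssim\frac{P^+_\rho}{P}. \tag{5}$$

The proofs are in Methods and Supplementary Notes 1 and 2. We point out three consequences.

1. The worst violation of spectral bias is determined. For $\rho<\rho'$, the supremum of $P_\rho/P_{\rho'}$ is of order $P^+_\rho/P^-_{\rho'}$.
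2. The replica time can be too long by a square, but too short only by a logarithm: $\sqrt{P^0_\rho}\lesssim P^-_\rho\lesssim P^0_\rho\le P^+_\rho\lesssim P^0_\rho\log(1+\rho)$ (Supplementary Note 3).
3. What can be learned from $P$ samples depends on $\kappa(n)$ for $n$ far beyond $P$. In the extremal kernel, about $P^2/n$ pairs of samples agree on $n$ leading modes. Subtracting their labels leaves interference of order $\kappa(n)$, which can be much smaller than $\kappa(P)$. Eq. (3) adds up the information in these pairs.

### Early Learning in a White Band-Limited RKHS

The simplest instance can be checked by hand. For $N$ equal eigenvalues, no ridge and no noise, the replica theory gives $E_g=1-P/N$ for every normalized target in the RKHS and $P\le N$ [1]. Take $x=(t,s)$ uniform on $\mathbb Z_M\times\{\pm1\}$ and

$$K(x,x')=M\,\mathbf 1[t=t']+ss'.$$

This kernel has $N=M+1$ eigenvalues equal to one. The minimum norm interpolant is thus the $L^2$ projection of the target onto the span of the functions $K(\cdot,x^\mu)$.

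Let the target be $s$. If two samples share $t$ and differ in $s$, their kernel functions differ by $\pm2s$, and the error is exactly zero. Each pair of samples does this with probability $1/(2M)$, and these events are pairwise independent. The error never exceeds one, so Chebyshev's inequality gives

$$E_g\le\frac{4M}{P(P-1)}.$$

This target is learned at the birthday time $\sqrt N$, when its predicted error is still $1-o(1)$.

### A Transition in the Decay of the Spectrum

For $\lambda=0$ and large $\rho$, the three times are as follows, up to constants that depend on the spectrum (Supplementary Note 3).

| Spectrum | Earliest, $P^-_\rho$ | Replica, $P^0_\rho$ | Latest, $P^+_\rho$ |
|---|---|---|---|
| $\eta_\rho\asymp\rho^{-b}$, $1<b<2$ | $\rho$ | $\rho$ | $\rho$ |
| $\eta_\rho\asymp\rho^{-2}$ | $\rho/\sqrt{\log\rho}$ | $\rho$ | $\rho$ |
| $\eta_\rho\asymp\rho^{-b}$, $b>2$ | $\rho^{b/(2b-2)}$ | $\rho$ | $\rho$ |
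| $\eta_\rho=e^{-\rho^\beta}$, $\beta>0$ | $\sqrt\rho$ | $\rho$ | $\rho\log\rho$ |

For $b>2$, then, $P$ samples can reach a mode of rank $P^{2-2/b}$ and no further. The transition can also be read from the replica theory itself.

**Corollary 1.** *If $\gamma(n)\le\gamma_0<1/2$ for all $n$, then $P_\rho\asymp P^0_\rho$ for every mode of every homogeneous kernel with the given spectrum, with constants depending only on $\gamma_0$. This is false for $\gamma_0=1/2$.*

The singularity of the replica formula is at $\gamma=1$, so its learning times stop being universal well before it diverges.

### What Remains of Task-Model Alignment

Only a few modes can be far ahead of their turn.

**Proposition 1.** *For every homogeneous kernel, at most $32P^2/M$ modes of rank at least $M$ have $L_\rho(P)\ge1/2$.*

On spheres and compact abelian groups, with the harmonic or Fourier basis, the average estimator multiplies each coefficient of the target $\bar f$ by $L_\rho$. Let $C(\rho)$ be the fraction of target power in the first $\rho$ modes, as in [1]. The bias $B=\|\langle f^*\rangle-\bar f\|^2\le E_g$ then satisfies, for every $\rho$,

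$$\frac14\big[1-C(32P^2)\big]\ \le\ \frac{B}{\|\bar f\|^2}\ \le\ 1-C(\rho)+O\big((P^+_\rho/P)^2\big) \tag{6}$$

(Supplementary Note 3). Good alignment is thus sufficient for small bias, at almost the predicted sample size. Poor alignment guarantees failure only when the power lies beyond rank of order $P^2$. The last row of the table shows that this order is sharp.

### Reversed Order in a Wide Neural Network

Consider an infinitely wide two-layer network with standard Gaussian first-layer weights and inputs uniform on the unit circle. Its activation is the leaky rectifier $|z|+\varepsilon z$. Training the last layer from zero to interpolation is ridgeless regression with the kernel

$$K(x,x')=\big\langle|w\cdot x|\,|w\cdot x'|\big\rangle_w+\varepsilon^2\,x\cdot x'. \tag{7}$$

The first term contains only even frequencies. The second gives the two linear modes the eigenvalue $\varepsilon^2/2$. Let $\phi_\rho$ be a linear mode, listed first among the modes with this eigenvalue. As $\varepsilon\to0$, we have $P^0_\rho\asymp\rho\asymp\varepsilon^{-1/2}$.

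**Theorem 3.** *For the kernel (7), as $\varepsilon\to0$:*

*(a) $P_\rho\asymp\rho^{4/5}$.*

*(b) Let $P=\lfloor\rho^\beta\rfloor$ with $8/9<\beta<1$. On the linear target, the full test error $\|f^*-\phi_\rho\|^2$ tends to zero in probability. For all but a vanishing fraction of the targets $\phi_k$ with $k<\rho$, the test error is at least $1-o(1)$ with probability tending to one.*

Each of those targets is better aligned with the kernel than the linear one, for which the replica theory predicts $E_g\ge1-o(1)$. The collisions here are nearly antipodal pairs of inputs. Their difference cancels the even part of the network and keeps the linear part (Supplementary Note 4).

## Discussion

We determined how much the spectrum of a homogeneous kernel says about when each mode is learned. It confines the learning time between a collision time and a covering time, and both are attained. For slowly decaying spectra the two agree, which justifies spectral bias up to constants without a Gaussian approximation. This covers the rectifier neural tangent kernel on $\mathbb S^{D-1}$ for fixed $D\ge3$, where $b=D/(D-1)$ [14].

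That eigenvalues do not tell the whole story has been noticed before. Sollich and Halees [8] showed that the Bayes error of a Gaussian process is not a function of its spectrum. Tomasini, Sclocchi and Wyart [9] found that the replica prediction fails at small ridge for low-dimensional data with a vanishing density.

The closest technical precedent is McRae et al. [10]. They bounded the off-diagonal part of the Gram matrix by its second moment, and showed that Fourier features need of order $P^2$ modes to be well conditioned. Lemma 1 below is a counting form of their estimate. Barzilai and Shamir [11] and Cheng et al. [12] bound the total risk for dependent features, and [12] asks when eigenvalue decay determines it. For individual modes, the conservation law $\sum_\rho L_\rho\le P$ of Simon et al. [5] controls only an average. The learnability bounds of Lavie and Ringel [13] need a positive ridge. To our knowledge, neither endpoint in Theorem 1 was known.

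Several ingredients of the proofs are classical. They are symmetrization with a second sample, variance reduction by a preliminary fit [17], matrix concentration [18, 19], and estimation from differences of nearby observations [15, 16].

Our results have three limitations. First, Theorems 1 and 2 concern the learned coefficient of a mode. A small coefficient forces a large test error, but a recovered coefficient can coexist with error in other modes. We proved that the full error is small only in the two explicit examples. Second, early learning needs a weak ridge, since $\kappa\ge\lambda$ gives $P^-_\rho\ge\lambda/\eta_\rho$. Third, the extremal kernels live on a binary cube, and the range on a prescribed space such as a sphere may be narrower.

## Methods

### Preliminaries

For $\tau>0$, put $\ell_k=\eta_k/(\eta_k+\tau)$ and $n(\tau)=\lambda/\tau+\sum_k\ell_k$. This function decreases continuously from $\infty$ to $0$, and $P^0_\rho=n(\eta_\rho)$. At $n=n(\tau)$ we have $\kappa(n)=n\tau=\lambda+\tau\sum_k\ell_k$, so $\kappa$ decreases continuously to $\lambda$.

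With $T(u)=\lambda+\sum_{k\ge u}\eta_k$,

$$\tfrac12T(2n)\le\kappa(n)\le2T(n/2). \tag{8}$$

For the lower bound, $k\ge2n$ forces $\eta_k\le\tau$, hence $\tau\ell_k\ge\eta_k/2$. For the upper bound, the terms $k<n/2$ contribute at most $n\tau/2=\kappa/2$.

Symmetry enters through two facts.

- **(S1)** The sum of $\phi_k(x)^2$ over an eigenspace equals its dimension, because the sum is invariant and hence constant.
- **(S2)** If $\Xi(x^1,\dots,x^m)\ge0$ is invariant under the simultaneous action on its arguments, then $\langle\phi_\rho(x^\mu)^2\,\Xi\rangle=\langle\Xi\rangle$. Indeed, the conditional mean of $\Xi$ given $x^\mu$ is constant.

When one mode is under discussion, we drop its index. The Cauchy–Schwarz inequality gives

$$\hat L=\max_{v\ne0}\frac{\eta\,(v\cdot\boldsymbol\phi)^2}{v^\top\mathbf Kv}. \tag{9}$$

Let $\Psi_{\mu k}=\sqrt{\eta_k}\phi_k(x^\mu)$. Then $1-\hat L$ is a diagonal entry of $I-\Psi^\top\mathbf K^{-1}\Psi$, and this operator dominates the projection onto $\ker\Psi$. So every nonzero $u$ in the RKHS $\mathcal H$ that vanishes on the sample gives

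$$1-\hat L\ge\frac{(\int u\phi\,dp)^2}{\eta\,\|u\|_{\mathcal H}^2}. \tag{10}$$

We also use an auxiliary Gaussian model. Let $f=\sum_kc_k\phi_k$ with independent $c_k\sim\mathcal N(0,\eta_k)$, observed with Gaussian noise of variance $\lambda$. With $\Lambda=\mathrm{diag}(\eta_k)$, the posterior covariance is

$$\Gamma=\Lambda^{1/2}(I-\Psi^\top\mathbf K^{-1}\Psi)\Lambda^{1/2}\preceq\Lambda .$$

The posterior variance of the coefficient $c$ of $\phi$ is $\eta(1-\hat L)$. Hence every estimator $U$ of $c$ satisfies

$$\eta(1-L)\le\langle(U-c)^2\rangle. \tag{11}$$

### Collisions

**Lemma 1.** *For $m$ samples and any $n>0$, the expected number of eigenvalues of $\mathbf K$ that are at most $\kappa(n)/2$ is at most $4m^2/n$. In particular, $\mathbf K$ is almost surely invertible.*

*Proof.* Since $\eta_k\ge\tau\ell_k$, (S1) gives $\mathbf K\succeq\kappa(n)(I+\mathbf E)$. Here $\mathbf E$ has zero diagonal and off-diagonal entries $n^{-1}\sum_k\ell_k\phi_k(x^\mu)\phi_k(x^\nu)$. These have mean square $n^{-2}\sum_k\ell_k^2\le1/n$. The matrix $\mathbf E$ has at most $4\,\mathrm{Tr}\,\mathbf E^2$ eigenvalues in $(-\infty,-1/2]$, which proves the bound. For invertibility, let $n\to\infty$. ∎

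**Lemma 2.** *If $\mathbf K_{2P}$ is built from $2P$ samples, then $L(P)\le2\langle\min(1,\eta\,\mathrm{Tr}\,\mathbf K_{2P}^{-1})\rangle$.*

*Proof.* Choose a uniformly random half $S$ of the $2P$ samples as the training set. Put $s_\mu=1$ on $S$ and $s_\mu=-1$ elsewhere, and let $y_\mu=s_\mu\phi(x^\mu)$. Restricting the variational formula for $y^\top\mathbf K_{2P}^{-1}y$ to vectors supported on $S$ shows that $\hat L\le\eta\,y^\top\mathbf K_{2P}^{-1}y$.

The signs have covariance at most $\frac{2P}{2P-1}I\preceq2I$. Given the inputs, the mean of $\hat L$ is therefore at most

$$2\eta\sum_\mu\phi(x^\mu)^2(\mathbf K_{2P}^{-1})_{\mu\mu}.$$

Use this bound and (S2) on the invariant event $\eta\,\mathrm{Tr}\,\mathbf K_{2P}^{-1}\le1$. Use $\hat L\le1$ on its complement. ∎

### Gaps

Let $\Gamma$ be the posterior covariance after $m$ samples, and let $N_\Gamma(t)$ count its eigenvalues above $t$.

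**Lemma 3.** *If $n=n(\tau)\le m$, then $\langle N_\Gamma(2\tau)\rangle\lesssim n\,e^{-m/(16n)}$.*

*Proof.* Put $\mathsf D=\mathrm{diag}(\ell_k)$, $z_\mu=(\sqrt{\ell_k}\phi_k(x^\mu))_k$ and $X=\mathsf D-\frac1m\sum_\mu z_\mu z_\mu^\top$. Raising the noise variance from $\lambda$ to $m\tau\ge\kappa(n)\ge\lambda$ increases $\Gamma$. Thus

$$\Gamma\preceq\Lambda^{1/2}\Big(I+\frac{\Psi^\top\Psi}{m\tau}\Big)^{-1}\Lambda^{1/2}=\tau\,\mathsf D^{1/2}(I-X)^{-1}\mathsf D^{1/2}.$$

So $N_\Gamma(2\tau)$ is at most the number of eigenvalues of $X$ above $1/2$. Finite coordinate truncations of $X$ converge to it in norm. By Fatou's lemma, we may work with such a truncation.

Let $Y_\mu=(\mathsf D-z_\mu z_\mu^\top)/(4n)$. By (S1), $|z_\mu|^2\le n$. Hence $\langle Y_\mu\rangle=0$, $Y_\mu\preceq I/4$ and $\langle Y_\mu^2\rangle\preceq\mathsf D/(16n)$. Since $e^t\le1+t+t^2$ for $t\le1$, we obtain $\log\langle e^{Y_\mu}\rangle\preceq\mathsf D/(16n)$.

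Independent self-adjoint random matrices satisfy $\langle\mathrm{Tr}\exp\sum Y_\mu\rangle\le\mathrm{Tr}\exp\sum\log\langle e^{Y_\mu}\rangle$ [18, Lemma 3.4]. Following [19], put $Y=\sum_\mu Y_\mu$ and $a=m/(16n)$, and subtract the first two Taylor terms:

$$\langle\mathrm{Tr}(e^Y-I-Y)\rangle\le\mathrm{Tr}(e^{a\mathsf D}-I)\le n(e^a-1).$$

The matrix on the left is positive semidefinite. Each eigenvalue of $X$ above $1/2$ contributes at least $e^{2a}-1-2a$ to its trace. Since $a\ge1/16$, the claim follows. ∎

**Lemma 4.** $1-L(2m)\le\big\langle\min\big(1,\frac{\lambda+\mathrm{Tr}\,\Gamma}{m\eta}\big)\big\rangle$.

*Proof.* In the Gaussian model, let $\hat f$ be the posterior mean from the first $m$ samples, and put

$$U=\int\hat f\phi\,dp+\frac1m\sum_{\mu=m+1}^{2m}\big(y^\mu-\hat f(x^\mu)\big)\phi(x^\mu).$$

Given $f$ and the first half of the data, $U$ has mean $c$ and variance at most $\frac1m\int[(f-\hat f)^2+\lambda]\phi^2dp$. Given only the first $m$ inputs, its mean squared error is thus at most $\frac1m\int[\Gamma(x,x)+\lambda]\phi(x)^2dp$. Here $\Gamma(x,x)$ is the posterior variance of $f(x)$.

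In Eq. (11), use $U$ on the invariant event $\lambda+\mathrm{Tr}\,\Gamma\le m\eta$ and use $0$ otherwise. By (S2), the factor $\phi(x)^2$ averages to one. ∎

## Supplementary Note 1 - Bounds for Every Homogeneous Kernel

### No mode is learned before the collision time

Put $G(n)=\min(1,\eta/\kappa(n))$, a continuous nondecreasing function. Then

$$\Theta(P)=P\int_1^\infty G(tP)\,\frac{dt}{t^2}. \tag{12}$$

So $\Theta(P)/P$ is positive, nondecreasing and at most one. In particular, $P^-$ is well defined and $P^-\ge1$.

For each eigenvalue $\nu_i$ of $\mathbf K_{2P}$, let $n_i=\inf\{n\ge P:\kappa(n)<2\nu_i\}$. Then $\min(1,\eta/\nu_i)\le2G(n_i)$. By Lemma 1, the expected number of $n_i$ above $n\ge P$ is at most $16P^2/n$. Lemma 2 and integration by parts give

$$L(P)\le4\Big\langle\sum_iG(n_i)\Big\rangle\le4\Big[2P\,G(P)+\int_P^\infty\frac{16P^2}{n}\,dG(n)\Big]\le64\,\Theta(P).$$

Since $\Theta(P)\le P/P^-$ for $P\le P^-$, it follows that $P_\rho\ge P^-_\rho/128$.

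### Every mode is learned by the covering time

For $r\ge1$, write $n_r=n(r\eta)\le P^0$. We first show that

$$n_r\big[1+\log^+\min(n_r,r)\big]\le4P^+. \tag{13}$$

Let $k<\rho$ be the number of eigenvalues above $\sqrt r\,\eta$. Each other eigenvalue satisfies $(\eta_i+\eta)/(\eta_i+r\eta)\le r^{-1/2}$, so $n_r\le k+P^0/\sqrt r$. There are two cases.

- If $k\le P^0/\sqrt r$, then $n_r\log r\le2P^0$. The left side of Eq. (13) is at most $3P^0$.
- Otherwise $n_r\le2k$ and $r\le(\eta_k/\eta)^2$. With $Q=\min(k,\eta_k/\eta)$, this gives $\min(n_r,r)\le2Q^2$. The left side is at most $2P^0+4k\log Q$.

Now let $m\ge128P^+$ and $q=m/(64P^+)\ge2$. Lemma 3 and Eq. (13) give

$$\langle N_\Gamma(2r\eta)\rangle\lesssim e^{-q}\,n_r\,\max\big(1,\min(n_r,r)\big)^{-2}.$$

Let $r_*$ be the least $r\ge1$ with $n_r\le r$. The right side is at most $P^0/r^2$ for $r<r_*$, and at most $e^{-q}$ at $r=r_*$.

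Outside an event of probability $O(e^{-q})$, we therefore have $\|\Gamma\|\le2r_*\eta$. In that case, using $\Gamma\preceq\Lambda$,

$$\lambda+\mathrm{Tr}\,\Gamma\le\lambda+\sum_k\min(\eta_k,2\eta)+2\eta\int_1^{r_*}N_\Gamma(2r\eta)\,dr.$$

The first two terms total at most $3\eta P^0$, and the last has mean $O(\eta P^0)$. By Lemma 4,

$$1-L(2m)\lesssim e^{-q}+P^0/m\lesssim P^+/m.$$

The final bound is trivial for smaller $m$, and $L$ is monotone in $P$ by Eq. (9). This proves both upper bounds in Eq. (5), and Theorem 1(a). ∎

## Supplementary Note 2 - One Kernel Attains Both Extremes

Let $x=(x_0,x_1,\dots)$ consist of independent uniform signs. A *cell of level $j$* is a set on which $x_1,\dots,x_j$ are fixed.

Let $W_0=1,W_1,W_2,\dots$ be the Walsh functions of $x_1,x_2,\dots$. That is, $W_k$ is the product of the $x_i$ over the positions $i\ge1$ of the nonzero binary digits of $k$. The sum $\sum_{k<2^j}W_k(x)W_k(x')$ equals $2^j$ if $x$ and $x'$ share a cell of level $j$, and is zero otherwise.

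Remove $\eta_\rho$ and $\eta_{\rho'}$ from the spectrum and call the rest $\xi_1\ge\xi_2\ge\dots$, so that $\eta_{k+2}\le\xi_k\le\eta_k$. Define

$$K(x,x')=\eta_\rho+\sum_{k\ge1}\xi_kW_k(x)W_k(x')+\eta_{\rho'}\,x_0x_0'. \tag{14}$$

This kernel is translation invariant and has the required spectrum, with $\phi_\rho=1$ and $\phi_{\rho'}=x_0$.

### The mode $x_0$ is learned at the collision time

Here $\eta=\eta_{\rho'}$ and $P\ge2$. For indices $j$ with $2^j\ge P$, put

$$R_j=\lambda+\sum_{k\ge2^j}\xi_k,\qquad Z=\sum_j\frac{2^{-j}}{\eta+R_j},\qquad\pi_j=\frac{2^{-j}}{Z(\eta+R_j)}.$$

For $n\in[2^{j-2},2^{j-1}]$, Eq. (8) gives $\kappa(n)\ge R_j/2$, hence $G(n)\le3\eta/(\eta+R_j)$. These intervals cover $[P,\infty)$, so

$$\Theta(P)\le6\eta P^2Z. \tag{15}$$

In the Gaussian model, write $y=c\,x_0+g(x)+\epsilon$, where $g$ does not depend on $x_0$. Put

$$\omega(x,x')=\sum_j\pi_j2^j\,\mathbf 1[x,x'\text{ share a cell of level }j],\qquad H=\tfrac12\,\omega(x,x')(x_0-x_0')(y-y').$$

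Let $U$ be the average of $H$ over all pairs of samples. Write $g_j$ for the average of $g$ over cells of level $j$. Given $f$ and one sample of a pair, the mean of $H$ is

$$H_1=c+\tfrac12x_0\Big(\epsilon+\sum_j\pi_j(g-g_j)(x)\Big).$$

Thus $U$ has mean $c$ given $f$. By convexity,

$$\langle(H_1-c)^2\rangle\le\tfrac14\sum_j\pi_jR_j\le\frac1{2PZ}.$$

If $x$ and $x'$ share a cell of level $j$, the mean of $(y-y')^2$ over $f$ and the noise is at most $4(\eta+R_j)$. Expanding $\omega^2$ gives

$$\langle H^2\rangle\le8\sum_{i\le j}\pi_i2^i\,\pi_j(\eta+R_j)=\frac{16}Z.$$

Apply the variance formula for a U-statistic given $f$, and then average over $f$. With Eq. (15), this yields

$$V:=\langle(U-c)^2\rangle\le\frac4P\langle(H_1-c)^2\rangle+\frac{2\langle H^2\rangle}{P(P-1)}\le\frac{66}{P^2Z}\le\frac{400\,\eta}{\Theta(P)}.$$

The estimator $\eta U/(\eta+V)$ has mean squared error $\eta V/(\eta+V)$. By Eq. (11), $L\ge\Theta/(400+\Theta)$, which completes Theorem 2. Since $\Theta(P)/P$ is nondecreasing, $P_{\rho'}\le\lceil400P^-_{\rho'}\rceil$.

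### The constant mode waits for the covering time

Now $\eta=\eta_\rho$. We treat the two terms of Eq. (4) separately.

*The first term.* Put $a_j=\min(\eta,\xi_{2^j})$ for $j\ge0$. Let $\mathbf B_j$ be the matrix that indicates which samples share a cell of level $j$. Comparing the eigenvalues of the kernels gives

$$\mathbf K\succeq\lambda I+\sum_{j\ge0}2^j(a_j-a_{j+1})\mathbf B_j.$$

At most $P$ cells of any level are occupied, so $v^\top\mathbf B_jv\ge(v\cdot\mathbf 1)^2/P$. The same holds for $I$. Moreover,

$$\lambda+\sum_j2^j(a_j-a_{j+1})\ge\lambda+\tfrac12\sum_k\min(\eta,\xi_k)\ge\tfrac12\eta\,(P^0-2).$$

When $P^0>2$, Eq. (9) gives $\hat L\le2P/(P^0-2)$. Together with $P_\rho\ge1$, this shows that $P_\rho\ge P^0/6$ in all cases.

*The second term.* Fix $k\le\rho$ and $Q=\min(k,\eta_k/\eta)$. If $Q\le36^2$, then $k\log Q\lesssim\rho\le2P^0$, which is already covered. Otherwise, choose a level with $M\in(k/4,k/2]$ cells. Then $\xi_i\ge\eta_k$ for $i<M$.

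Let $P\le\frac14M\log Q$, and let $N_0$ be the number of empty cells at this level. We have

$$\langle N_0\rangle=M(1-1/M)^P\ge M/\sqrt Q\ge\sqrt Q/4.$$

The indicators of empty cells are negatively correlated, so $\mathrm{Var}\,N_0\le\langle N_0\rangle$. Hence $M/N_0\le2\sqrt Q$ with probability at least $1-16/\sqrt Q$.

On that event, let $u$ equal $M/N_0$ on the empty cells and zero elsewhere. It vanishes on the sample, has mean one, and satisfies

$$\eta\|u\|_{\mathcal H}^2\le1+\frac{\eta}{\eta_k}\frac M{N_0}\le1+\frac2{\sqrt Q}.$$

By Eq. (10), $\hat L\le2/\sqrt Q$ there. So $L\le18/\sqrt Q<1/2$, and $P_\rho\ge\frac1{16}k\log Q$. With part (a), this proves Theorem 1(b). ∎

## Supplementary Note 3 - Consequences

**Comparison of the three times.** At $P=\max(1,P^0)$ we have $\kappa(P)\le P\eta$, so Eq. (12) gives $\Theta(P)\ge1$. Hence $P^-\le2P^0$.

For $n\le P^0$ we have $\kappa(n)\ge\eta P^0$, so $\Theta(P)\le(P+P^2)/P^0$. Hence $P^-\ge\sqrt{P^0/2}$. Finally, $P^+\le P^0+\rho\log\rho\le P^0(1+2\log\rho)$.

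**The table.** Constants here depend on the spectrum. In all four rows, Eq. (2) gives $P^0_\rho\asymp\rho$.

For a power law, $k\log(\eta_k/\eta_\rho)\lesssim k[1+\log(\rho/k)]\le\rho$, so $P^+_\rho\asymp\rho$. By Eq. (8), $\kappa(n)\asymp n^{1-b}$ for $n\ge1$. Thus $G(n)\asymp\min(1,(n/n_*)^{b-1})$ with $n_*=\rho^{b/(b-1)}$. For $1\le P\le n_*/2$, integration gives

$$\Theta(P)\asymp\begin{cases}(P/\rho)^b,&b<2,\\ (P/\rho)^2\log(n_*/P),&b=2,\\ P^2/n_*,&b>2.\end{cases}$$

Solving $\Theta=1$ gives the first three rows.

In the last row, Eq. (8) gives $\kappa(4\rho)\le\eta_\rho$ for large $\rho$. So $\Theta(P)\ge P^2/(4\rho)$ for $P\le4\rho$, and $P^-_\rho\le2\sqrt\rho$. Taking $k=\lfloor\rho/2\rfloor$ in Eq. (4) gives $P^+_\rho\gtrsim\rho\log\rho$. The reverse bounds come from the comparison above.

**Proof of Corollary 1.** Differentiating $n(\tau)$ gives

$$-\frac{d\log n}{d\log\tau}=1-\gamma,\qquad-\frac{d\log\kappa}{d\log n}=\frac\gamma{1-\gamma}.$$

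With $a=\gamma_0/(1-\gamma_0)<1$, we get $\kappa(tP)\ge t^{-a}\kappa(P)$ for $t\ge1$. For $P\le P^0$, Eq. (12) then gives $\Theta(P)\le P/[(1-a)P^0]$. Hence $P^-\ge(1-a)P^0$.

For $k\le\rho$, the first identity gives $k/2\le n(\eta_k)\le P^0\sqrt{\eta/\eta_k}$. Hence $k\log(\eta_k/\eta)\le2P^0$ and $P^+\le3P^0$. Now apply Theorem 1(a).

For sharpness, take $\eta_k=k^{-2}$ and $\lambda=0$. Then $n(\tau)=(u\coth u-1)/2$ with $u=\pi/\sqrt\tau$. The ratio $n/u$ increases with $u$, so $\gamma\le1/2$ everywhere. Yet $P^-_\rho/P^0_\rho\to0$ by the table, and Theorem 1(b) applies. ∎

**Proof of Proposition 1.** Let $S$ be a set of $m\ge1$ such modes, and put $\mathbf G=\sum_{k\in S}\eta_k\boldsymbol\phi_k\boldsymbol\phi_k^\top\preceq\mathbf K$. In terms of the eigenpairs $(\nu_i,u_i)$ of $\mathbf K$,

$$\sum_{k\in S}\hat L_k=\sum_{i=1}^P\frac{u_i^\top\mathbf Gu_i}{\nu_i}.$$

Each term is at most one, so $m\le2P$.

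Let $n=n(\eta_M)\ge M/2$, and split the sum at $\nu_i=\kappa(n)/2=n\eta_M/2$. Lemma 1 and $\langle\mathrm{Tr}\,\mathbf G\rangle\le mP\eta_M$ give

$$\frac m2\le\frac{4P^2}n+\frac{2mP}n.$$

If $n\ge8P$, this implies $m\le16P^2/n$. If $n<8P$, the same bound follows from $m\le2P$. ∎

**Proof of Eq. (6).** The map $\bar f\mapsto\langle f^*\rangle$ commutes with the group. On spheres and compact abelian groups, $L^2(p)$ is a sum of pairwise inequivalent irreducible subspaces, so the map preserves each of them. On each it has the symmetric matrix $\eta\langle\boldsymbol\phi_k^\top\mathbf K^{-1}\boldsymbol\phi_l\rangle$ and is therefore a scalar.

It follows that $B=\sum_k(1-L_k)^2(\int\bar f\phi_k\,dp)^2$, where modes with zero eigenvalue are included with $L_k=0$. Proposition 1 gives $L_k<1/2$ for $k>32P^2$. Theorem 2 gives $1-L_k\lesssim P^+_k/P\le P^+_\rho/P$ for $k\le\rho$. ∎

## Supplementary Note 4 - Proof of Theorem 3

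Write $x=(\cos t,\sin t)$. By the Fourier series of $|\cos t|$, the first term of Eq. (7) has eigenvalue $8/[\pi^2(4k^2-1)^2]$ at frequency $2k$. Its RKHS consists of $\pi$-periodic functions, with $\|g\|_{\mathcal H}^2\asymp\int(g^2+g''^2)$. The linear modes have $\eta=\varepsilon^2/2$, so $P^0_\rho\asymp\rho\asymp\eta^{-1/4}$. By symmetry, take $\phi=\sqrt2\cos t$.

**Lower bound on the learning time.** Take $2P\ge4$ samples and reduce their angles modulo $\pi$. Let $r_1\le r_2$ be the distances from $t_1$ to its two nearest neighbors, and let $t'$ be the nearest.

Let $\chi$ be a fixed smooth function supported in $(-1,1)$ with $\chi(0)=1$. The $\pi$-periodic extension of

$$u(t)=\frac{t-t'}{t_1-t'}\,\chi\Big(\frac{t-t_1}{r_2}\Big)$$

is one at the first sample and zero at the others. Therefore $(\mathbf K_{2P}^{-1})_{11}\le\|u\|_{\mathcal H}^2\lesssim1/(r_1^2r_2)$.

Given $r_2$, the distance $r_1$ is uniform on $[0,r_2]$. The density of $r_2$ at $r$ is $O(P^2r)$, so $\langle r_2^{-3/2}\rangle\lesssim P^{3/2}$. By Lemma 2,

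$$L(P)\lesssim P\Big\langle\min\Big(1,\frac\eta{r_1^2r_2}\Big)\Big\rangle\lesssim P\sqrt\eta\,\langle r_2^{-3/2}\rangle\lesssim\sqrt{\eta P^5}.$$

Thus $P_\rho\gtrsim\eta^{-1/5}$.

**Upper bound on the learning time.** Fix a large $A$. Let $J$ be either of the arcs of length $1/5$ centered at $0$ and $\pi/2$. We look for three samples at angles

$$t\in J,\qquad t+\pi+r,\qquad t+h,\qquad\text{with }|r|\le A/P^2,\quad A/P\le h\le2A/P.$$

In the first half of the data, the number of candidates for the first two has mean of order $A$ and variance $O(A+A^2/P)$. Given such a pair, the second half fails to supply the third sample with probability at most $e^{-A/(4\pi)}$. For large $P$, both arcs therefore have such a triple with probability $1-O(1/A)$.

To each triple associate the functional

$$f\mapsto f(t+\pi+r)-f(t)-\frac rh\big[f(t+h)-f(t)\big].$$

On a $\pi$-periodic $g$, it equals $r$ times a difference of two difference quotients. Its absolute value is then at most

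$$|r|\int_{t-h}^{t+h}|g''|\lesssim A^{3/2}P^{-5/2}\|g\|_{\mathcal H}.$$

On a linear function $\theta\cdot x$, it equals $-2\theta\cdot x(t)+O(|r||\theta|)$.

The two arcs are nearly perpendicular. So a combination of the two functionals with bounded coefficients sends $\phi$ to one and $\sin t$ to zero. Its weight vector $v$ satisfies $v^\top\mathbf Kv\le\eta+O(A^3P^{-5})$. By Eq. (9),

$$1-\hat L\lesssim\frac{A^3}{\eta P^5}\qquad\text{with probability }1-O(1/A). \tag{16}$$

This gives $P_\rho\lesssim\eta^{-1/5}\asymp\rho^{4/5}$ and proves (a).

**The full test error.** The residual $e=\phi-f^*$ satisfies $\int e''^2\lesssim\|e\|_{\mathcal H}^2=(1-\hat L)/\eta$. It vanishes at every sample. Let $\Delta$ be the largest gap between samples. Wirtinger's inequality on each gap gives $\int e^2\le(\Delta/\pi)^4\int e''^2$.

With probability tending to one, $\Delta\lesssim(\log P)/P$. Combining this with Eq. (16),

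$$\|e\|^2\lesssim A^3\,\frac{\rho^8\log^4P}{P^9}\qquad\text{with probability }1-O(1/A)-o(1).$$

The right side tends to zero when $\beta>8/9$. Since $A$ is arbitrary, this proves the first claim of (b).

Finally, $\sum_kL_k\le P$. All but at most $\sqrt{P\rho}=o(\rho)$ of the modes $k<\rho$ therefore have $L_k\le\sqrt{P/\rho}\to0$. Their test error is at least $(1-\hat L_k)^2$, which tends to one in probability by Markov's inequality. ∎
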